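\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\muo}{\mu_{\mathrm{o}}}
\newcommand{\mud}{\mu_{\mathrm{d}}}
\newcommand{\ro}{\rho_{\mathrm{o}}}
\newcommand{\rd}{\rho_{\mathrm{d}}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Weight decay and the emergence of the order parameter in ReLU networks learning the two-dimensional Ising transition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when a network with free weights learns the order parameter of the Ising model. The network has one hidden layer of rectified linear units and is trained on the exact canonical ensembles of the $L\times L$ torus, $L$ even, with the cross entropy and a weight decay $\lambda$. We prove that there is a threshold at $\lambda$ of order $L^{-1/8}$. For $CL^{-1/8}\le\lambda\le L/C$ and any width of at least two, every global minimizer is exactly a two-node model that compares the absolute magnetization with a cut $\epsilon\asymp(\lambda/L)^{1/9}$. For $\lambda\le L^{-1/8}/C$ and large $L$, every network that depends only on the magnetization can be improved with at most one more neuron. Thus the optimal network is a function of the order parameter with the standard scaling $\epsilon\asymp L^{-1/8}$ only when $\lambda\asymp L^{-1/8}$. At fixed $\lambda$ its transition point is shifted by an explicit multiple of $L^{-8/9}$, although the critical window has width $L^{-1}$. At fixed $\lambda$, the alignment with the magnetization and the exponent $8/9$ also hold asymptotically at all stationary points whose error is below a size-independent constant.
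\end{abstract}

\section{Introduction}

A neural network trained to tell ordered from disordered spin configurations is given no information about order parameters or critical exponents. Nevertheless, Carrasquilla and Melko~\cite{CM} found that a fully connected network trained on the Ising model responds to the magnetization $m$, and that its averaged output shows finite-size scaling. Later experiments examined both observations for other architectures and training conditions~\cite{SW,KK1,CBS}. Neither observation is forced by the classification task. The best unrestricted classifier is a function of the energy, and numerically the result of training depends on the capacity and the regularization of the network~\cite{AS}.

Kim and Kim turned these observations into solvable models. They saw that training with an $L_2$ penalty leaves hidden neurons with nearly uniform weights of either sign, and that this pattern is lost when the penalty is weak~\cite{KK1}. They then reduced the network to two hidden nodes and one parameter, a cut $\epsilon$ on $|m|$, and derived $\epsilon\sim L^{-\beta/\nu}$ from the finite-size-scaling ansatz~\cite{KK2}. The uniform weights are an assumption of that model, and their stability was tested numerically. This leaves open whether training a large network with free weights really produces the model, and whether the exponents it then displays are those of the data.

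In this paper we answer both questions for the square lattice, where $\beta/\nu=1/8$ and $\nu=1$, without a scaling ansatz. We consider one hidden layer of rectified linear (ReLU) units, exact canonical ensembles on a torus of even side $L$, and a weight decay $\lambda$ that does not act on the biases. Between a large multiple of $L^{-1/8}$ and a small multiple of $L$, the two-node model is the exact global minimum for every width of at least two. Below a small multiple of $L^{-1/8}$, no function of $m$ is optimal among networks of unrestricted width. The scaling $\epsilon\asymp L^{-1/8}$ holds at the lower edge of the first regime, whereas a fixed $\lambda$ gives $\epsilon\asymp L^{-1/9}$. For fixed $\lambda$ we also determine the possible limiting outputs of stationary points with small error.

Our treatment of global minima uses the convex formulation of two-layer networks~\cite{Bach,PE}. Dual certificates have been used to identify neurons in teacher--student problems~\cite{AkS,ZG}, weight decay is known to align neurons with the relevant subspace for Gaussian inputs~\cite{MH}, and minimal-norm classifiers of a single variable are studied in Ref.~\cite{Dra}. Here there is no teacher, the labels are not a function of $m$, and the threshold is set by critical fluctuations. We control these with the near-critical theory of Duminil-Copin and Manolescu~\cite{DM}. The use of clusters to bound the characteristic function of the magnetization, and the resulting analyticity of its density, come from Camia, Garban and Newman~\cite{CGN}.

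Section~\ref{sec:setup} defines the learning problem and lists the known results that we use. Section~\ref{sec:results} states the theorems and their implications. Section~\ref{sec:data} derives estimates on the training data. Sections~\ref{sec:global}, \ref{sec:weak} and~\ref{sec:stat} treat the global minimum, weak decay and stationary points, respectively, and Section~\ref{sec:concl} concludes.

\section{Supervised learning with weight decay}
\label{sec:setup}

\subsection{The training problem}

Let $\PP_T$, with expectation $\langle\cdot\rangle_T$, be the zero-field nearest-neighbor ferromagnetic Ising measure at temperature $T$ on the torus of $N=L^2$ sites, with $J=k_{\mathrm B}=1$. Throughout, $L$ is even. Fix $0<T_l<T_c<T_h<\infty$. As in Ref.~\cite{KK2}, the data with ordered and disordered labels are
\[
\muo=\int_{T_l}^{T_c}\PP_T\dd T,\qquad \mud=\int_{T_c}^{T_h}\PP_T\dd T .
\]
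A network of width $k$ assigns to $\sigma\in\{\pm1\}^N$ the probability $F$ of being ordered, where
\[
F=\frac1{1+e^{-f}},\qquad f(\sigma)=b_0+\sum_{j=1}^k a_j\,(w_j\cdot\sigma+b_j)_+ ,
\]
and $z_+=\max(z,0)$. The parameters $w_j\in\mathbb R^N$ and $a_j,b_j\in\mathbb R$ are all free. For $\lambda>0$ the cost is
\begin{equation}\label{eq:cost}
\mathcal L=-\int\ln F\dd\muo-\int\ln(1-F)\dd\mud+\frac\lambda2\sum_{j=1}^k\bigl(a_j^2+|w_j|^2\bigr).
\end{equation}
We define the residual measures
\[
\ro=(1-F)\muo,\qquad \rd=F\mud,\qquad \rho=\ro-\rd .
\]
A variation $\delta f$ changes the cross entropy by $-\int\delta f\dd\rho$ to first order. The \emph{error} of the network is the total mass $\ro(1)+\rd(1)$, which is the area between the curve $\langle F\rangle_T$ and the true label.

We write $M=\sum_i\sigma_i$, $m=M/N$, and
\[
u=L^{-1}(1,\dots,1),\qquad x=u\cdot\sigma=Lm\in\tfrac2L\mathbb Z,\qquad \zeta=L^{7/8}.
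\]
Thus $u$ is the uniform unit vector and $\zeta$ is the size of $x$ at $T_c$. The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $T_l,T_h$ and the order of any moment involved, unless stated otherwise. The size $L$ is always taken sufficiently large.

\subsection{Known properties of the Ising model}

In the random-cluster representation~\cite{Gri}, one samples a set $\omega$ of open edges and gives independent fair signs to its clusters $\mathcal C$. We freely use the FKG inequality, the domain Markov property and monotonicity in the boundary condition. Let $\Lambda_R=\{-R,\dots,R\}^2$, and let $\pi_R$ be the probability that the origin is joined to $\partial\Lambda_R$ under the wired measure on $\Lambda_R$. Radii are rounded down, $\pi_0=1$, and lattice distances are in the maximum norm.

The characteristic length satisfies $\xi\asymp|T-T_c|^{-1}$, by \cite[Theorem~1.3]{DM} and the exact correlation length~\cite{BD}. The following facts hold uniformly for $T\in[T_l,T_h]$.
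\begin{itemize}
\item[(A)] For $R\le\xi$ and any boundary condition on $\Lambda_{2R}$, an open circuit surrounds $\Lambda_R$ with probability at least $c$, and $\Lambda_R$ is not joined to $\partial\Lambda_{2R}$ with probability at least $c$ \cite[Theorem~2.1]{DM}.
\item[(B)] For $1\le R\le\xi$, $\pi_R\asymp R^{-1/8}$ (\cite{DHN} and \cite[Theorem~1.4]{DM}).
\item[(C)] For $T>T_c$, $R\ge\xi$ and any boundary condition on $\Lambda_{2R}$, the box $\Lambda_R$ is joined to $\partial\Lambda_{2R}$ with probability at most $e^{-cR/\xi}$. For $T<T_c$ the same holds for dual paths (\cite[Proposition~2.13]{DM}; see also \cite[Eq.~(5)]{DAM}).
\item[(D)] For $T<T_c$, the infinite-volume percolation probability is $m_*=\lim_R\pi_R=[1-\sinh^{-4}(2/T)]^{1/8}$ \cite{Yang}.
\end{itemize}
In particular $\pi_R\asymp\min(R,\xi)^{-1/8}$ for $T<T_c$, and as $T\uparrow T_c$,
\[
T_c-T\sim\kappa\,m_*^8,\qquad \kappa=\frac{T_c^2}{8\sqrt2}.
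\]
We also use Newman's inequality $\langle(w\cdot\sigma)^{2p}\rangle\le(2p-1)!!\,\langle(w\cdot\sigma)^2\rangle^p$ for vectors $w$ with nonnegative entries~\cite{New}. Spin correlations are nonnegative, and $\langle x^2\rangle$ is the largest eigenvalue of the correlation matrix. Hence, for every unit vector $w$,
\begin{equation}\label{eq:gauss}
\langle(w\cdot\sigma)^{2p}\rangle\le(2p-1)!!\,\langle x^2\rangle^p,\qquad
\PP_T(|w\cdot\sigma|\ge t)\le2e^{-t^2/(2\langle x^2\rangle)} .
\end{equation}

\section{Emergence of the order parameter and its limits}
\label{sec:results}

Our first result derives the two-node model from the unrestricted training problem. Set
\begin{equation}\label{eq:epsstar}
\epsilon_*=\Bigl(\frac{9\lambda}{4\kappa L}\Bigr)^{1/9}.
\end{equation}

\begin{theorem}\label{th:global}
There is a constant $K_0$ with the following property. Let $L$ be even, $K_0L^{-1/8}\le\lambda\le L/K_0$ and $k\ge2$. Then $\mathcal L$ attains its minimum. In every minimizer, each hidden neuron either has $a_j=0$ and $w_j=0$, or has $a_j>0$, $w_j=\pm a_ju$ and $b_j=0$. All minimizers compute the same function,
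\[
f=B\Bigl(\frac{|m|}\epsilon-1\Bigr),\qquad \epsilon\asymp\epsilon_*,\qquad B=\frac89\ln\frac L\lambda+O(1),
\]
which does not depend on $k$. If $L^{-1/8}\ll\lambda\ll L$, then $\epsilon/\epsilon_*\to1$.
\end{theorem}

The lower end of this range is sharp up to a constant factor.

\begin{theorem}\label{th:weak}
There are $K_1>0$ and $L_1$ with the following property. Let $L\ge L_1$ be even and $0<\lambda\le K_1L^{-1/8}$. If the output of a network depends on $\sigma$ only through $m$, its cost can be strictly lowered by changing $b_0$ or by adding one hidden neuron.
\end{theorem}

Let $\Theta$ be the Heaviside function. If $\lambda=KL^{-1/8}$ with a fixed $K\ge K_0$, Theorem~\ref{th:global} gives $\epsilon\asymp L^{-1/8}$ and $B\to\infty$. Along subsequences the output, as a function of $X=mL^{1/8}$, therefore tends to $\Theta(|X|-X_0)$ for $|X|\ne X_0$, where $0<X_0<\infty$. Up to the exchange of labels, this is the one-parameter scaling function of Ref.~\cite{KK2}.

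If instead $L^{-1/8}\ll\lambda\ll L$, the cut lies far outside the critical window. For each real $z\ne1$ we obtain
\begin{equation}\label{eq:step}
\langle F\rangle_{T_c-z\kappa\epsilon_*^8}\longrightarrow\Theta(z-1).
\end{equation}
At fixed $\lambda$ the network thus places the transition at
\[
T_c-T_L\sim\kappa^{1/9}\Bigl(\frac{9\lambda}{4}\Bigr)^{8/9}L^{-8/9}.
\]
The limit $T_c$ is correct. However, reading $\epsilon$ as $L^{-\beta/\nu}$ and the shift as $L^{-1/\nu}$ would give $\beta/\nu=1/9$ and $\nu=9/8$. These values lie within $13\%$ of the true ones and reproduce $\beta=1/8$ exactly, so they could easily be taken for Ising exponents.

Training need not find a global minimum. We call a network \emph{stationary} if zero belongs to the Clarke subdifferential of $\mathcal L$. This covers all local minima and, under the usual assumptions on step sizes and noise, the limit points of bounded runs of stochastic subgradient descent~\cite{DDKL}.

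\begin{theorem}\label{th:stat}
There is $c_0>0$ with the following property. Fix $\lambda>0$. Take any sequence of stationary networks, of arbitrary widths and with even $L\to\infty$, whose errors are at most $c_0\min(1,\lambda^8)$. Then every nonzero $w_j$ makes an angle $O_\lambda(L^{-1/9})$ with $u$ or $-u$. Moreover, every subsequence has a further subsequence along which $\langle F\rangle_{T_c-z\kappa\epsilon_*^8}$ converges, for all real $z\notin\{1,2^{8/9}\}$, to one of the two functions
\[
\Theta(z-1),\qquad \tfrac12\Theta(z-1)+\tfrac12\Theta(z-2^{8/9}).
\]
\end{theorem}

\section{Fluctuations in the training data}
\label{sec:data}

\subsection{The uniform mode and the other modes}

Put $\ell=\min(L,\xi)$ and $\tau=L/\ell\ge1$. Note that $\int\tau^{-7/4}\dd T\lesssim1/L$.

\begin{lemma}\label{le:mom}
(i) For a unit vector $w$, $\langle(w\cdot\sigma)^2\rangle_T\lesssim\ell^{7/4}$ if $T\ge T_c$ or $w\perp u$.

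(ii) For all $T$, $\langle x^2\rangle_T\lesssim\zeta^2\tau^{1/4}$.

(iii) If $T<T_c$ and $\xi\le L$, then $\langle(m^2/m_*^2-1)^2\rangle_T\lesssim\tau^{-2}$.
\end{lemma}

\begin{proof}
Wiring disjoint boxes around the two points gives $\langle\sigma_0\sigma_i\rangle\le\pi_{|i|/3}^2$. For $T>T_c$ and $R\ge\xi$, (C) gives $\pi_{2R}\le e^{-cR/\xi}\pi_\xi$. Summing over $i$ proves (ii), and it proves (i) unless $T<T_c$ and $\xi\le L$. Assume these two conditions from now on. We claim that, for $R\ge\xi$,
\[
\pi_{2R}\le m_*(1+Ce^{-cR/\xi}),\qquad \langle\sigma_0\sigma_i\rangle\ge m_*^2(1-Ce^{-cL/\xi}).
\]
For the first bound, work in infinite volume and condition on the outermost open circuit in $\Lambda_{2R}$ that surrounds $\Lambda_R$. The origin is joined to such a circuit with probability at least $(1-e^{-cR/\xi})\pi_{2R}$. By (C), summed over dyadic scales, $\Lambda_R$ is joined to infinity with probability at least $1-Ce^{-cR/\xi}$. The FKG inequality combines these events.

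For the second bound, place both points in a square of side about $2L/3$ on the torus. By (C), with probability at least $1-Ce^{-cL/\xi}$ it is surrounded by an open circuit in the concentric square of side about $5L/6$. Given the outermost such circuit, both points are joined to it with probability at least $m_*^2$.

It follows that $\sum_i|\langle\sigma_0\sigma_i\rangle-m_*^2|\lesssim\xi^{7/4}$. This proves (i), since a constant may be subtracted from the correlations when $w\perp u$. It also gives $\langle m^2\rangle=m_*^2(1+O(\tau^{-2}))$. A four-point function is at most $\pi_{d/3}^4$, where $d$ is the least of the six distances, and $\sum_i(\pi_{|i|/3}^4-m_*^4)\lesssim m_*^4\xi^2$. Hence $\langle m^4\rangle\le m_*^4(1+C\tau^{-2})$, and (iii) follows.
\end{proof}

We now integrate over the temperature. Define
\[
H(B,\epsilon)=\int\frac{|m|}{1+e^{B(|m|/\epsilon-1)}}\dd\muo .
\]

\begin{lemma}\label{le:int}
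(i) Let $w$ be a unit vector, and let either $\mu=\mud$, or $\mu=\muo$ and $w\perp u$. Then $\int(w\cdot\sigma)^2\dd\mu\lesssim L^{3/4}$. If $0\le\mu'\le\mu$ has mass $\eta$, then $\int|w\cdot\sigma|\dd\mu'\lesssim\eta^{1/8}$.

(ii) The mass $\muo(|m|\le t)$ is $\lesssim t^8+1/L$ for all $t\ge0$, is $\gtrsim t^8$ for $CL^{-1/8}\le t\le1$, and is $\sim\kappa t^8$ for $L^{-1/8}\ll t\ll1$.

(iii) If $0\le\mu'\le\muo$, then $\mu'(1)\lesssim1/L+(\int|m|\dd\mu')^{8/9}$.

(iv) For $B\ge1$, $H(B,\epsilon)\lesssim\epsilon^9+\epsilon/L$. If $B\to\infty$ and $L^{-1/8}\ll\epsilon\ll1$, then $H(B,\epsilon)\sim\frac89\kappa\epsilon^9$.
\end{lemma}

\begin{proof}
(i) The first bound is the integral of Lemma~\ref{le:mom}(i). In the second, the temperatures with $|T-T_c|\le\eta$ contribute at most $C\int_0^\eta t^{-7/8}\dd t$. By Cauchy--Schwarz the others contribute at most $C(\eta\int_\eta^\infty t^{-7/4}\dd t)^{1/2}$.

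(ii) Lemma~\ref{le:mom}(iii) gives $\PP_T\bigl(\bigl||m|/m_*-1\bigr|>\delta\bigr)\lesssim\delta^{-2}\tau^{-2}$ for $0<\delta<1$. Its integral over $T$ is $O(\delta^{-2}/L)$. Up to this error, $\muo(|m|\le t)$ lies between the lengths of the two sets $\{T\in[T_l,T_c]:(1\pm\delta)m_*\le t\}$. Now use (D).

(iii) Use $\mu'(1)\le\muo(|m|\le t)+t^{-1}\int|m|\dd\mu'$ with $t^9=\int|m|\dd\mu'$.

(iv) The integrand is at most $|m|e^{1-|m|/\epsilon}$, so (ii) gives the first bound and controls the tails. By (ii), the distribution of $|m|/\epsilon$ under $\epsilon^{-8}\muo$ tends vaguely to $8\kappa z^7\dd z$. The limit of $H/\epsilon^9$ is therefore $\int_0^18\kappa z^8\dd z$.
\end{proof}

\subsection{Individual values of the magnetization}

An exact statement about the minimizer requires estimates at the lattice spacing of $x$. We begin with the clusters in a box.

\begin{lemma}\label{le:box}
There is $c_1>0$ such that the following holds for $R\ge2$ and any boundary condition.

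(i) If $3R\le\xi$ or $T<T_c$, then with probability at least $c_1$ the configuration in $\Lambda_{2R}$ has a cluster of diameter at least $2R$ and size at least $c_1R^2\pi_R$.

(ii) If $3R\le\xi$, then with probability at least $c_1$ the configuration in $\Lambda_{4R}$ has a cluster that avoids $\partial\Lambda_{4R}$ and has size in $[c_1R^{15/8},R^{15/8}/c_1]$.
\end{lemma}

\begin{proof}
By (A) or (C), an open circuit in $\Lambda_{2R}$ surrounds $\Lambda_R$ with probability at least $c$. Given the outermost one, the number of sites of $\Lambda_{R/2}$ joined to it has mean $\gtrsim R^2\pi_{3R}\asymp R^2\pi_R$. Its second moment is at most $\sum_{i,j\in\Lambda_{R/2}}\pi^2_{|i-j|/3}\lesssim R^4\pi_R^2$. The Paley--Zygmund inequality gives (i).

For (ii), first require that $\Lambda_{2R}$ is not joined to $\partial\Lambda_{4R}$, and then apply (i) inside $\Lambda_{2R}$. By (B), the number of sites of $\Lambda_{4R}$ in clusters of diameter at least $2R$ has mean $\lesssim R^{15/8}$. Markov's inequality gives the upper bound on the size, after decreasing $c_1$.
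\end{proof}

Let $Q(\theta)=\sum_{\mathcal C}\sin^2(\theta|\mathcal C|)$. Then, at every temperature,
\begin{equation}\label{eq:Q}
\E\,e^{-Q(\theta)/4}\le\exp(-cL^2|\theta|^{16/15})\qquad\text{for }C\ell^{-15/8}\le|\theta|\le\pi/2 .
\end{equation}
Indeed, put $R=\lfloor(c_1/|\theta|)^{8/15}\rfloor$. If $R\ge2$, take $c(L/R)^2$ disjoint translates of $\Lambda_{4R}$. Conditionally on its exterior, each contributes at least $c$ to $Q$ with probability at least $c_1$, by Lemma~\ref{le:box}(ii). If $R<2$, then $|\theta|\ge c$, and isolated sites serve the same purpose. The argument also applies when $Q$ counts only the clusters contained in a given half of the torus.

For real $a$ and complex $z$ one has
\begin{equation}\label{eq:cos}
|\cos(a+z)|\le\exp\bigl(-\tfrac14\sin^2a+2|z|^2\bigr).
\end{equation}
For $|z|\le1$ this follows from $|\cos(a+z)|^2=1-\sin^2(a+\operatorname{Re}z)+\sinh^2(\operatorname{Im}z)$, and otherwise from $|\cos(a+z)|\le e^{|z|}$. Let $y=v\cdot\sigma$ with $v$ a unit vector, $v(\mathcal C)=\sum_{i\in\mathcal C}v_i$, and $V=\sum_{\mathcal C}v(\mathcal C)^2=\E[y^2\mid\omega]$. Apply Cauchy's estimate on the circle $|z|=V^{-1/2}$ to
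$\E[e^{i\theta M+izy}\mid\omega]=\prod_{\mathcal C}\cos(\theta|\mathcal C|+zv(\mathcal C))$. For each integer $p\ge0$ this gives
\begin{equation}\label{eq:char}
\bigl|\E[y^pe^{i\theta M}\mid\omega]\bigr|\lesssim V^{p/2}e^{-Q(\theta)/4}.
\end{equation}
By \eqref{eq:gauss} and Lemma~\ref{le:mom}(ii), $\|V\|_q\lesssim\zeta^2\tau^{1/4}$ for every $q$. By \eqref{eq:Q}, the variable $D=\int_{-\pi/2}^{\pi/2}e^{-Q/4}\dd\theta$ satisfies $\|D\|_2\lesssim\ell^{-15/8}$. Fourier inversion of \eqref{eq:char} gives
\begin{equation}\label{eq:inv}
\E[y^{2p}\mathbf 1_{M=n}\mid\omega]\lesssim V^pD\qquad\text{for all }n.
\end{equation}

\begin{lemma}\label{le:local}
Let $v\perp u$ be a unit vector, $y=v\cdot\sigma$, and $x_0\in\frac2L\mathbb Z$.

(i) If $|x_0|\le\zeta$, then $\muo(x=x_0)\lesssim1/(L^2\zeta)$.

(ii) If $|r|\le\zeta$ and $s\ge0$, then $\int(s|y|-|x-r|)_+\dd\muo\lesssim sL^{-2}+s^2L^{-1/8}$.

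(iii) If $|x_0|\le1$, then $\mud(x=x_0)\gtrsim1/L$. Moreover, $\int_{x=0}|y|\dd\mud\gtrsim1/L$.
\end{lemma}

\begin{proof}
Let $T<T_c$. We first find constants $\tau_0,c_2>0$ such that, for every fixed $q$,
\begin{equation}\label{eq:small}
\PP_T(M=n)\lesssim\frac{\tau^{-q}}{L\zeta}\qquad\text{if }\tau\le\tau_0\text{ or }|n|\le c_2Nm_* .
\end{equation}
For $\tau\le\tau_0$ this is \eqref{eq:inv}. Otherwise take $R=\lfloor L\tau^{-1/2}\rfloor$ and $c\tau$ disjoint translates of $\Lambda_{2R}$. Outside an event of probability $Ce^{-c\sqrt\tau}$, a fixed fraction of these boxes satisfy the event in Lemma~\ref{le:box}(i), and by (C) no dual path on the torus has diameter $R$ or more. Two clusters of diameter at least $2R$ would be separated by such a path. So there is exactly one such cluster $\mathcal C_0$, and $|\mathcal C_0|\ge2c_2Nm_*$.

Let $V'$ be the sum of $|\mathcal C|^2$ over clusters of diameter less than $2R$. Choose $O(\tau)$ translates $\Lambda$ of $\Lambda_{4R}$ so that each of these clusters lies in one of them. Then $V'\le\sum_\Lambda\E[(\sum_{i\in\Lambda}\sigma_i)^2\mid\omega]$, and Newman's inequality gives $\|V'\|_p\lesssim\tau R^4m_*^2\asymp N^2m_*^2/\tau$ for every $p$. Thus $V'\le N^2m_*^2\tau^{-1/2}$ outside an event whose probability is smaller than any power of $1/\tau$.

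Suppose that none of these exceptional events occurs, and let $M'$ be the total spin outside $\mathcal C_0$. Fourier inversion with an imaginary shift and \eqref{eq:cos} give
\[
\PP(M'=j\mid\omega)\lesssim D\inf_{h\in\mathbb R}e^{-hj+2h^2V'}=De^{-j^2/(8V')}.
\]
The event $M=n$ requires $M'=n\pm|\mathcal C_0|$, and so has conditional probability $\lesssim De^{-c\sqrt\tau}$. On the exceptional events use \eqref{eq:inv} and Cauchy--Schwarz. This proves \eqref{eq:small}.

Since $Lm_*\asymp\zeta\tau^{1/8}$ for $\tau>1$, we may enlarge $\tau_0$ so that $c_2Lm_*\ge2\zeta$ when $\tau>\tau_0$. Integrating \eqref{eq:small} over $T$ then gives (i). In the range of \eqref{eq:small}, Cauchy--Schwarz and \eqref{eq:inv} also give
\[
\langle|y|^p\mathbf 1_{M=n}\rangle_T\lesssim\frac{\zeta^p\tau^{-2}}{L\zeta},\qquad p=1,3 .
\]
We use $(s|y|-d)_+\le\min(s|y|,s^3|y|^3/d^2)$ and sum over the lattice values of $x$ in this range. Their contribution to $\langle(s|y|-|x-r|)_+\rangle_T$ is
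\[
\lesssim\frac{\tau^{-2}}{L\zeta}\,s\zeta\,(1+Ls\zeta)=\tau^{-2}\Bigl(\frac sL+s^2\zeta\Bigr).
\]
The remaining values have $|x-r|\ge\zeta$ and contribute at most $s^2\langle y^2\rangle_T/\zeta\lesssim s^2\zeta\tau^{-7/4}$. Integration over $T$ proves (ii).

For (iii) it suffices to consider $T\ge(T_c+T_h)/2$. Let $\mathcal S$ be the set of isolated sites and $M''$ the total spin outside $\mathcal S$. Each edge is closed with conditional probability at least $c$. Hence any two sites belong to $\mathcal S$ with probability at least some $c_3>0$, and $|\mathcal S|\ge cN$ with probability tending to one. Also $\E(M'')^2\le\langle M^2\rangle\lesssim N$. For large $C$, the event $G=\{|\mathcal S|\ge cN,\ |M''|\le CL\}$ therefore has probability at least $1-c_3/2$. Condition on $\omega$ and on the spins outside $\mathcal S$. On $G$, Stirling's formula gives $M=n$ probability $\gtrsim1/L$ for each even $n$ with $|n|\le L$. This proves the first claim.

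Now condition also on $M=0$. The spins in $\mathcal S$ form a uniform arrangement with at least $|\mathcal S|/3$ spins of each sign. We generate it by choosing $\lfloor|\mathcal S|/3\rfloor$ disjoint pairs at random, filling the other sites at random, and giving each pair opposite signs by a fair coin. By Khintchine's inequality, the mean of $|y|$ over the coins is $\gtrsim[\sum_{\rm pairs}(v_i-v_j)^2]^{1/2}$. The sum is at most $2$, so the square root may be dropped. Averaging over the pairs gives a lower bound $cW$, where $W=N^{-1}\sum_{i,j\in\mathcal S}(v_i-v_j)^2$. Since $v\perp u$, we have $W\le2$ and $\E W\ge2c_3$. Thus $\E[W\mathbf 1_G]\ge c_3$, which proves the second claim.
\end{proof}

\section{The two-node model as the global minimum}
\label{sec:global}

\subsection{Training the two-node model}

We first record a bound that holds for any network. Suppose that $\ro(1)=\rd(1)=\eta$ and $\int|x|\dd\rho\le2\lambda$. Lemma~\ref{le:int}(i) and (iii) give $\int|x|\dd\ro\le2\lambda+C\eta^{1/8}$ and then $\eta\lesssim1/L+(\lambda/L)^{8/9}+\eta^{1/9}L^{-8/9}$. By Young's inequality,
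\begin{equation}\label{eq:apriori}
\eta\lesssim L^{-1}+(\lambda/L)^{8/9}.
\end{equation}

Assume the hypotheses of Theorem~\ref{th:global}, and put $K=\lambda L^{1/8}\ge K_0$. Two neurons with $a_j=\sqrt S$, $w_j=\pm\sqrt S\,u$ and $b_j=0$ compute $f_*=S|x|-B$ with penalty $2\lambda S$. The resulting cost is convex and coercive in $(S,B)\in[0,\infty)\times\mathbb R$. We take its minimizer, and in this section $F$ and $\rho$ refer to it. Optimality gives $\ro(1)=\rd(1)=\eta$ and $\int|x|\dd\rho\le2\lambda$, with equality if $S>0$.

By \eqref{eq:apriori}, $\eta\lesssim\epsilon_*^8$, which is small when $K_0$ is large. A constant output has error at least $c$, so $S>0$. Moreover $F\ge(1+e^B)^{-1}$ implies $e^{-B}\lesssim\eta$, so $B$ is large. With $\epsilon=B/(SL)$ we have
\begin{equation}\label{eq:balance}
LH(B,\epsilon)=\int|x|\dd\ro=2\lambda+O(\eta^{1/8})=2\lambda\bigl(1+O(K^{-8/9})\bigr).
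\end{equation}
Since $\epsilon_*^8\gtrsim1/L$, Lemma~\ref{le:int}(iv) gives $\epsilon\gtrsim\epsilon_*$. Then $\eta\ge\frac12\muo(|m|\le\epsilon)\gtrsim\min(\epsilon,1)^8$ by Lemma~\ref{le:int}(ii). Hence $\epsilon\asymp\epsilon_*$ and $\eta\asymp\epsilon_*^8$.

Separating the cases $|m|\le\epsilon/B$, $\epsilon/B<|m|\le\epsilon/2$ and $|m|>\epsilon/2$ shows that $F\le e^{1-B}+C(m/\epsilon)^2$. Integrating against $\mud$ gives $\eta\lesssim e^{-B}+K^{-2/9}/L$. For large $K_0$ we conclude that
\begin{equation}\label{eq:scales}
e^{-B}\asymp\eta\asymp\frac{K^{8/9}}L,\qquad \eta^{1/8}\asymp K^{1/9}L^{-1/8}=K^{-8/9}\lambda .
\end{equation}
This gives the stated value of $B$. When $L^{-1/8}\ll\lambda\ll L$, \eqref{eq:balance} and Lemma~\ref{le:int}(iv) give $\frac89\kappa L\epsilon^9\sim2\lambda$, that is, $\epsilon\sim\epsilon_*$.

\subsection{Stability against an arbitrary neuron}

For a unit vector $w$ and $t\ge0$, let $\Phi(w,t)=\int(|w\cdot\sigma|-t)_+\dd\rho$. We know that $\Phi(\pm u,0)=2\lambda$.

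\begin{proposition}\label{pr:cert}
If $K_0$ is large enough, then $|\Phi(w,t)|<2\lambda$ unless $w=\pm u$ and $t=0$.
\end{proposition}

\begin{proof}
Lemma~\ref{le:int}(i) and \eqref{eq:scales} give $\Phi\ge-C\eta^{1/8}>-2\lambda$. For the upper bound we may take $w=u\cos\vartheta+v\sin\vartheta$, where $0\le\vartheta\le\pi/2$ and $v\perp u$ is a unit vector. Put $y=v\cdot\sigma$.

If $\vartheta\ge\pi/4$, then $\Phi\le\int|w\cdot\sigma|\dd\ro\le\sqrt2\,\lambda+C\eta^{1/8}<2\lambda$.

If $t\ge\zeta/2$, then $(|w\cdot\sigma|-t)_+\le|x|-\min(|x|,\zeta/2)+|y|$. Since $\muo(|x|\le\zeta/2)\lesssim1/L$,
\[
\Phi\le2\lambda+C\eta^{1/8}-\tfrac12\zeta(\eta-C/L).
\]
This is less than $2\lambda$, because $\zeta\eta\asymp K^{8/9}L^{-1/8}$ dominates both error terms.

In the remaining case, $s=\tan\vartheta\le1$ and $r=t/\cos\vartheta\le\zeta$. Define
\[
\Xi=(|x+sy|-r)_+-(|x|-r)_+-sy\sgn(x)\mathbf 1_{|x|>r}.
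\]
This is the remainder of a convex function after its tangent is subtracted, and
\[
0\le\Xi\le(s|y|-|x-r|)_++(s|y|-|x+r|)_+ .
\]
The measure $\rho$ is translation invariant and $\sum_iv_i=0$, so $y$ times any function of $x$ has zero integral. Using also $\rho(1)=0$, we obtain
\begin{equation}\label{eq:split}
\sqrt{1+s^2}\,\Phi(w,t)=2\lambda+\int_0^r\rho(|x|\le r')\dd r'+\int\Xi\dd\ro-\int\Xi\dd\rd .
\end{equation}
For $0\le r'\le\zeta$, Lemma~\ref{le:local}(i) and (iii), with $F\gtrsim\eta$, give
\[
\ro(|x|\le r')\lesssim L^{-1}\min(1,r'+1/L),\qquad \rd(|x|\le r')\gtrsim\eta\min(1,r'+1/L).
\]
As $L\eta$ is large, $\rho(|x|\le r')\le-n_0/2$, where $n_0=\rd(x=0)>0$. Lemma~\ref{le:local}(ii) bounds $\int\Xi\dd\ro$. On $\{x=0\}$ we have $\Xi=(s|y|-r)_+\ge\frac14(s|y|-r)$, so Lemma~\ref{le:local}(iii) gives $\int\Xi\dd\rd\ge cs\eta/L-rn_0/4$. Altogether,
\begin{equation}\label{eq:key}
\sqrt{1+s^2}\,\Phi(w,t)\le2\lambda-\frac{rn_0}4-\frac sL\Bigl(c\eta-\frac CL\Bigr)+Cs^2L^{-1/8}.
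\end{equation}
For large $K_0$ the bracket is positive and $CL^{-1/8}\le\lambda/2$. Finally, $2\lambda\sqrt{1+s^2}\ge2\lambda+\frac45\lambda s^2$ for $s\le1$. Hence $\Phi<2\lambda$ unless $r=s=0$.
\end{proof}

Equation~\eqref{eq:key} shows where the threshold comes from. Tilting a neuron by a small angle $s$ loses an amount of order $\lambda s^2$. It gains at most $Cs^2L^{-1/8}$, mainly from near-critical configurations with an ordered label and a small magnetization.

\begin{proof}[Proof of Theorem~\ref{th:global}]
The measure $\rho$ is invariant under spin reversal and has zero mass. Hence $\int(w\cdot\sigma+b)_+\dd\rho=\frac12\Phi(w,|b|)$ for every unit $w$ and real $b$. For an arbitrary network $f$, Proposition~\ref{pr:cert} gives
\[
\int f\dd\rho\le\lambda\sum_j|a_j||w_j|\le\frac\lambda2\sum_j\bigl(a_j^2+|w_j|^2\bigr),
\]
whereas $\int f_*\dd\rho=2\lambda S$. By convexity, the cross entropy of $f$ is at least that of $f_*$ minus $\int(f-f_*)\dd\rho$. Adding the penalty shows that $f$ costs at least as much as $f_*$.

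The cross entropy is strictly convex in the values $f(\sigma)$, so equality forces $f=f_*$. It also forces $|a_j|=|w_j|$. By Proposition~\ref{pr:cert}, each neuron with $a_j\ne0$ must then have $a_j>0$, $w_j=\pm a_ju$ and $b_j=0$.
\end{proof}

Let $L^{-1/8}\ll\lambda\ll L$ and $T=T_c-z\kappa\epsilon_*^8$. Lemma~\ref{le:mom} shows that
\begin{equation}\label{eq:lln}
|m|/\epsilon_*\longrightarrow(z_+)^{1/8}\quad\text{in probability}.
\end{equation}
Since $B\to\infty$, this proves \eqref{eq:step}.

\section{Breakdown of the order-parameter description at weak decay}
\label{sec:weak}

We prove Theorem~\ref{th:weak} by showing that the magnetization difference between the two halves of the torus carries information that $m$ does not.

Suppose that the theorem fails. There is then a sequence with $L\to\infty$ and $K=\lambda L^{1/8}\to0$, and networks $F=F(x)$ that neither operation improves. Adding a term $\alpha(w\cdot\sigma+b)_+$ with $|w|=1$ costs a penalty $\lambda|\alpha|$. Therefore
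\begin{equation}\label{eq:dual}
\rho(1)=0,\qquad\Bigl|\int(w\cdot\sigma+b)_+\dd\rho\Bigr|\le\lambda\quad\text{for all }|w|=1,\ b\in\mathbb R .
\end{equation}
Let $v$ equal $1/L$ on the left half of the torus and $-1/L$ on the right half. Put $X=x/\zeta$ and $Y=v\cdot\sigma/\zeta$.

\emph{The two residuals have the same limit.} By \eqref{eq:dual}, $\int|x|\dd\rho\le2\lambda$, so \eqref{eq:apriori} gives $\eta\lesssim1/L$. With Lemma~\ref{le:int}(i), the distributions of $(X,Y)$ under $L\ro$ and $L\rd$ have bounded masses and bounded first moments. We pass to a subsequence on which both converge weakly. For a unit vector $(e_1,e_2)$, the function $(e_1X+e_2Y+b)_+-(e_1X+e_2Y+b')_+$ is bounded and continuous. By \eqref{eq:dual}, its integral against $L\rho$ has modulus at most $2K$. The two limits thus have the same one-dimensional projections. By the Cram\'er--Wold theorem they are the same measure, which we call $\rho_\infty$.

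\emph{Local densities.} For a measure $\mu$ and $j\in\{0,2\}$, let $D_j[\mu]$ be the step function equal to $\frac12L\zeta\int_{X=X_0}Y^j\dd\mu$ on the interval of length $2/(L\zeta)$ centered at each lattice value $X_0$. Set
\[
\mu_n=L\int_{T_c}^{T_c+n/L}\PP_T\dd T,\qquad \tilde\mu=L\int_{T_c-1/L}^{T_c}\PP_T\dd T .
\]
For these measures, \eqref{eq:Q} and \eqref{eq:char} bound $|\int Y^je^{itX}\dd\mu|$ by $C_ne^{-c|t|^{16/15}}$ for $|t|\le\pi L\zeta/2$. By Fourier inversion, the lattice values of $D_j$ are bounded and Lipschitz, uniformly in $L$. Along a diagonal subsequence,
\[
D_0[\mu_n]\to p_n,\qquad D_2[\mu_n]\to q_n,\qquad D_2[\tilde\mu]\to\tilde q
\]
locally uniformly, with continuous limits. We may also assume that $F$, as a step function of $X$, converges weak-$*$ on $[-1,1]$ to a function $\bar F$ with values in $[0,1]$.

Let $p$ and $q$ be the increasing limits of $p_n$ and $q_n$. Above $T_c$ we have $\langle X^2+Y^2\rangle_T\lesssim\tau^{-7/4}$. Hence $\int_{-1}^1p_n\ge n-C$ and $\int q_n\le C$, so that
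\begin{equation}\label{eq:pq}
\int_{-1}^1p=\infty,\qquad\int q<\infty .
\end{equation}

\emph{The function $\tilde q$ is strictly positive.} Write $X=X_1+X_2+X_3$ and $Y=X_1-X_2+Y_3$. Here $X_1$ and $X_2$ come from the clusters contained in the left and right halves, and $(X_3,Y_3)$ comes from the other clusters. Given $\omega$, these three parts are independent and centered. By Lemma~\ref{le:mom} and the half-torus version of \eqref{eq:Q}, the quantity
\[
U(\omega)=\E[X^2+Y^2\mid\omega]+\sum_{j=1,2}\int_{|t|\le\pi L\zeta/2}e^{c'|t|^{16/15}}\bigl|\E[e^{itX_j}\mid\omega]\bigr|\dd t
\]
has bounded mean under the probability measure $\tilde\mu$, if $c'>0$ is small.

Suppose that $\tilde q(X_*)=0$. By Markov's inequality we can choose configurations $\omega_L$ for which $U$ stays bounded and $D_2[\PP(\cdot\mid\omega_L)](X_*)\to0$. Along a subsequence, the conditional law of $(X_3,Y_3)$ converges, and the conditional local densities of $X_1$ and $X_2$ converge locally uniformly to probability densities $g_1$ and $g_2$. Their Fourier transforms are integrable against $e^{c'|t|^{16/15}}$. Thus $g_1$ and $g_2$ extend to entire functions, and they are positive almost everywhere on $\mathbb R$. Fatou's lemma gives the contradiction
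\[
0\ge\E\int g_1(z)\,g_2(X_*-X_3-z)\,(2z+X_3-X_*+Y_3)^2\dd z>0 .
\]
Hence $\tilde q$ is bounded below by a positive constant on $[-1,1]$.

\emph{Conclusion.} Let $\psi\ge0$ be continuous with support in $(-1,1)$. The inequalities $L\rd\ge F\mu_n$ and $\ro\le\muo$, with Lemma~\ref{le:local}(i), give
\[
\int\psi\bar Fp\le\int\psi(X)\dd\rho_\infty\le C\int\psi .
\]
Similarly,
\[
\int\psi(1-\bar F)\tilde q\le\int\psi(X)Y^2\dd\rho_\infty\le\int\psi\bar Fq .
\]
The left inequality uses $L\ro\ge(1-F)\tilde\mu$ and the uniform integrability of $Y^2$ under $\tilde\mu$, which follows from \eqref{eq:gauss}. The right one uses Fatou's lemma and $\int Y^2\dd(L\mud-\mu_n)\lesssim n^{-3/4}$.

Almost everywhere on $(-1,1)$ we therefore have $\bar Fp\le C$ and $\bar F\ge\tilde q/(\tilde q+q)$. So $p$ is bounded by a multiple of $1+q$, contradicting \eqref{eq:pq}. This proves Theorem~\ref{th:weak}.\qed

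\section{Stationary points of the training}
\label{sec:stat}

\subsection{Alignment of the neurons}

We now prove Theorem~\ref{th:stat}. At a stationary point, the chain rule provides functions $h_j(\sigma)\in[0,1]$, equal to $1$ where $w_j\cdot\sigma+b_j>0$ and to $0$ where $w_j\cdot\sigma+b_j<0$, such that $\rho(1)=0$ and
\[
a_j\int h_j\dd\rho=0,\qquad\lambda w_j=a_j\int\sigma h_j\dd\rho,\qquad\lambda a_j=\int(w_j\cdot\sigma+b_j)_+\dd\rho .
\]
A neuron with $a_j=0$ has $w_j=0$ and is discarded. For the others, the equations give $|w_j|=|a_j|$. Put $n_j=w_j/|w_j|$, $t_j=b_j/|w_j|$ and $\alpha_j=a_j|w_j|$. Then $f=b_0+\sum_j\alpha_j(n_j\cdot\sigma+t_j)_+$, and
\begin{equation}\label{eq:stat}
\int h_j\dd\rho=0,\qquad\int\sigma h_j\dd\rho=\lambda\sgn(\alpha_j)\,n_j .
\end{equation}

Let $\eta=\ro(1)=\rd(1)$. Write $n_j=d_j\gamma_ju+v_j$, with $d_j=\pm1$, $\gamma_j\ge0$ and $v_j\perp u$, and put $y_j=v_j\cdot\sigma$ and $A=\sum_j|\alpha_j|$. Then
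\begin{equation}\label{eq:align}
\lambda|v_j|\lesssim\eta^{1/8},\qquad\lambda A=\int f\dd\rho\lesssim\eta\ln(1/\eta).
\end{equation}
The first bound follows by projecting \eqref{eq:stat} on $v_j$ and applying Lemma~\ref{le:int}(i). The second follows from $f\le-\ln(1-F)$, $-f\le-\ln F$ and Jensen's inequality. For small $c_0$ we thus have $\gamma_j\ge0.9$ and $A\le1$. Extend $f$ to $\mathbb R^N$ by its formula and put $g(x)=f(xu)$. Then
\[
|f(\sigma)-g(x)|\le\Delta(\sigma):=\sum_j|\alpha_j||y_j| .
\]

\emph{Step 1: both signs occur among the numbers $\alpha_jd_j$.} Lemma~\ref{le:int}(i) gives $\int|f-g(0)|\dd\mud\lesssim1$. Markov's inequality then yields $\eta\gtrsim(1+e^{-g(0)})^{-1}$, and so
\begin{equation}\label{eq:g0}
e^{g(0)}\lesssim\eta .
\end{equation}
If at most one sign occurred, $g$ would be monotone, and $g(x)\le g(0)$ would hold on at least half of the mass of $\muo$. Since $\int\Delta\dd\muo\lesssim1$, we would have $f\le g(0)+C$ on a quarter of that mass. With \eqref{eq:g0} this gives $\eta\ge c$, which is false for small $c_0$.

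\emph{Step 2: there are two types of neurons.} Put $t_*=\zeta\ln L$ and $Z_\pm=\int(\pm x)_+\dd\ro$. By \eqref{eq:gauss},
\begin{equation}\label{eq:tail}
\mud(|n_j\cdot\sigma|\ge t)\lesssim e^{-ct^2/\zeta^2}.
\end{equation}
If $t_j<-t_*$, then $\int h_j\dd\ro=\int h_j\dd\rd\le L^{-10}$. This contradicts the second equation in \eqref{eq:stat}, because $|\sigma|=L$. Hence each neuron is either \emph{central}, with $|t_j|\le t_*$, or \emph{remote}, with $t_j>t_*$. Projecting \eqref{eq:stat} on $d_ju$ gives
\begin{align}
\lambda\gamma_j\sgn\alpha_j&=Z_{d_j}+O(|t_j|\eta+\eta^{1/8})&&\text{(central)},\label{eq:central}\\
\lambda\gamma_j\sgn\alpha_j&=d_j(Z_+-Z_-)+O(\eta^{1/8}+L^{-9})&&\text{(remote)}.\label{eq:remote}
\end{align}
For the first line, note that $h_j=\mathbf 1_{d_jx>0}$ unless $\gamma_j|x|\le|t_j|+|y_j|$. For the second, note that $\int(1-h_j)\dd\ro=\int(1-h_j)\dd\rd\le L^{-10}$. The implied constants do not depend on $\lambda$. We choose $c_0$ so that every term $O(\eta^{1/8})$, here and in Step 3, has modulus at most $\lambda/10$.

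\emph{Step 3: $\eta=O_\lambda(L^{-8/9})$.} Otherwise $\Omega=L\eta^{9/8}\to\infty$ along a subsequence. Since $8/9>7/8$, we then have $t_*\eta=o(\Omega)$. By Lemma~\ref{le:int}(iii) and symmetry, we may assume that $Z_-\gtrsim\Omega$. Equation~\eqref{eq:central} excludes central neurons with $d_j=-1$.

If there were a remote neuron, \eqref{eq:remote} would give $Z_+\gtrsim\Omega$, so all neurons would be remote. All the numbers $\alpha_jd_j$ would then have the sign of $Z_+-Z_-$, contradicting Step 1. Thus all neurons are central with $d_j=1$, and $Z_+=o(\Omega)$. For a small fixed $\delta>0$ and large $L$,
\[
\ro(x>-4t_*)\le\muo(|m|\le\delta\eta^{1/8})+\frac{Z_+}{\delta L\eta^{1/8}}\le\frac\eta4,\qquad
\ro(|y_j|>t_*)\lesssim\frac{\eta^{1/8}}{t_*}=o(\eta).
\]
Outside these two events $h_j=0$. Therefore $\int(1-h_j)\dd\rd=\int(1-h_j)\dd\ro\ge\eta/2$.

If $t_j>0$, it follows that $t_j\eta/2\le\int|n_j\cdot\sigma|\dd\rd\lesssim\eta^{1/8}$, and \eqref{eq:central} gives $\alpha_j>0$. If $t_j\le0$, then
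\[
\lambda\sgn\alpha_j=\int(n_j\cdot\sigma+t_j)_+\dd\rho\ge-\int|n_j\cdot\sigma|\dd\rd\ge-\lambda/10,
\]
and again $\alpha_j>0$. This contradicts Step 1 and proves the bound.

From now on constants may depend on $\lambda$. Equations~\eqref{eq:align} and~\eqref{eq:g0} and Lemma~\ref{le:mom}(i) give
\begin{equation}\label{eq:sizes}
|v_j|\lesssim L^{-1/9},\quad A\lesssim L^{-8/9}\ln L,\quad\langle\Delta^2\rangle_T\lesssim\frac{\ell^{7/4}\ln^2L}{L^2},\quad B:=-g(0)\ge\tfrac89\ln L-C .
\end{equation}
The first bound is the alignment claimed in Theorem~\ref{th:stat}.

\subsection{The limiting output}

\emph{Step 4: the possible values of $Z_\pm$.} All error terms in \eqref{eq:central} and \eqref{eq:remote} now tend to zero. Since $Z_\pm\ge0$, a central neuron has $\alpha_j>0$ and forces $Z_{d_j}\to\lambda$. A remote neuron forces $Z_+-Z_-=\lambda\sgn(\alpha_jd_j)+o(1)$. By Step 1, after passing to a subsequence and possibly reversing all spins, one of two cases holds.
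\begin{itemize}
\item[(a)] All neurons are central, and $(Z_+,Z_-)\to(\lambda,\lambda)$.
\item[(b)] The central neurons have $d_j=1$, the remote ones have $\alpha_jd_j<0$, and $(Z_+,Z_-)\to(\lambda,2\lambda)$.
\end{itemize}
In case (a), $g$ is convex. In case (b), $g$ is convex on $x>0$ and nonincreasing on $x<-2t_*$.

\emph{Step 5: remote neurons have $t_j\ge c_4L$, where $c_4=m_*(T_l)/10$.} Suppose that $t_*<t=t_j<c_4L$. The temperatures with $4t\le Lm_*\le8t$ form an interval of length $\gtrsim1/L$, on which $\tau\gtrsim\ln^8L$. At each of them, by Lemma~\ref{le:mom} and \eqref{eq:sizes}, the event
\[
3t\le-d_jx\le9t,\qquad|y_j|\le t,\qquad\Delta\le1
\]
has probability at least $1/4$. On this event $h_j=0$ and $f\le9At+1$. With \eqref{eq:stat} and \eqref{eq:tail} we get
\[
L^{-1}e^{-9At}\lesssim\int(1-h_j)\dd\ro=\int(1-h_j)\dd\rd\lesssim e^{-ct^2/\zeta^2}.
\]
This is impossible for large $L$, since $t/\zeta\ge\ln L$ and $A\zeta\to0$.

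\emph{Step 6: the two cuts.} The function $g$ has no kink in $2t_*<|x|<c_4L$, and $At_*\to0$. Hence there are real numbers $S_\pm$ such that
\[
g=-B+S_\pm|m|+o(1)\qquad\text{uniformly for }0\le\pm m\le c_4 .
\]
If $S_\pm>0$, Step 4 shows that $g$ is nondecreasing in $|m|$ beyond $c_4$ on that side. Put $\epsilon_\pm=B/S_\pm$ if $S_\pm>0$, and $\epsilon_\pm=\infty$ otherwise. The event $\{\Delta>1\}$ contributes at most $L\int\Delta^2\dd\muo\lesssim L^{-1/4}\ln^2L$ to $\int|x|\dd\muo$, so it can be ignored in $Z_\pm$.

Fix $\theta>0$. Suppose that $\epsilon_\pm\ge\theta\epsilon_*$ along a subsequence. Then $f\le B(|m|/(\theta\epsilon_*)-1)+2$ when $0\le\pm m\le c_4$ and $\Delta\le1$. Lemma~\ref{le:int}(iv) and \eqref{eq:epsstar} give
\[
Z_\pm\ge\tfrac12L\cdot\tfrac89\kappa(\theta\epsilon_*)^9-o(1)=\theta^9\lambda-o(1).
\]
If $\epsilon_\pm\le\theta\epsilon_*$, the opposite comparison gives $Z_\pm\le\theta^9\lambda+o(1)$, since the region $|m|>c_4$ contributes at most $CLe^{-B(c_4/(\theta\epsilon_*)-1)}\to0$. Thus $(\epsilon_+,\epsilon_-)/\epsilon_*$ tends to $(1,1)$ in case (a) and to $(1,2^{1/9})$ in case (b).

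Finally, let $T=T_c-z\kappa\epsilon_*^8$. The law of $m$ is symmetric and satisfies \eqref{eq:lln}, while $\Delta\to0$ in probability and $B\to\infty$. Cases (a) and (b) therefore give the two limits stated in Theorem~\ref{th:stat}.\qed

\section{Conclusions}
\label{sec:concl}

For ReLU networks with one hidden layer, trained on the square-lattice Ising model, we have derived the two-node description from the cost function and found where it ends. It is exact for weight decay between $K_0L^{-1/8}$ and $L/K_0$. Below $K_1L^{-1/8}$, an optimal network of unrestricted width cannot be a function of the magnetization. The learned cut is fixed by the balance \eqref{eq:balance} between the penalty and the magnetization of the misclassified ordered samples. It has the critical scaling $L^{-1/8}$ only when $\lambda$ itself is of that order. At fixed $\lambda$, every sufficiently accurate stationary network shows the shift exponent $8/9$.

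The threshold changes by only about $11\%$ between $L=16$ and $L=40$, the range in which Ref.~\cite{KK1} saw a crossover of the weights with no visible size dependence. This comparison is only suggestive, because those experiments used sigmoid neurons and finite samples, which our theorems do not cover. We have also not proved that descent from a random initialization reaches the error required in Theorem~\ref{th:stat}, or that the second limit allowed there actually occurs. These questions, and the extension to three dimensions, remain for future work.

\begin{thebibliography}{99}
\bibitem{CM} J. Carrasquilla and R. G. Melko, Machine learning phases of matter, Nat. Phys. \textbf{13}, 431 (2017).
\bibitem{SW} P. Suchsland and S. Wessel, Parameter diagnostics of phases and phase transition learning by neural networks, Phys. Rev. B \textbf{97}, 174435 (2018).
\bibitem{KK1} D. Kim and D.-H. Kim, Smallest neural network to learn the Ising criticality, Phys. Rev. E \textbf{98}, 022138 (2018).
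\bibitem{CBS} V. Chertenkov, E. Burovski and L. Shchur, Finite-size analysis in neural network classification of critical phenomena, arXiv:2305.03342.
\bibitem{AS} J. Arnold and F. Sch\"afer, Replacing neural networks by optimal analytical predictors for the detection of phase transitions, Phys. Rev. X \textbf{12}, 031044 (2022).
\bibitem{KK2} D. Kim and D.-H. Kim, Emergence of a finite-size-scaling function in the supervised learning of the Ising phase transition, arXiv:2010.00351.
\bibitem{Bach} F. Bach, Breaking the curse of dimensionality with convex neural networks, J. Mach. Learn. Res. \textbf{18}(19), 1 (2017).
\bibitem{PE} M. Pilanci and T. Ergen, Neural networks are convex regularizers, arXiv:2002.10553.
\bibitem{AkS} S. Akiyama and T. Suzuki, On learnability via gradient method for two-layer ReLU neural networks in teacher-student setting, arXiv:2106.06251.
\bibitem{ZG} M. Zhou and R. Ge, How does gradient descent learn features: a local analysis for regularized two-layer neural networks, arXiv:2406.01766.
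\bibitem{MH} A. Mousavi-Hosseini, S. Park, M. Girotti, I. Mitliagkas and M. A. Erdogdu, Neural networks efficiently learn low-dimensional representations with SGD, ICLR (2023).
\bibitem{Dra} K. Drabik, B. Lewis, A. Puch, E. Boursier, P. Hofman, M. Englert and R. Lazi\'c, Minimal-norm univariate two-layer ReLU classification, arXiv:2609.28438.
\bibitem{DM} H. Duminil-Copin and I. Manolescu, Planar random-cluster model: scaling relations, Forum Math. Pi \textbf{10}, e23 (2022).
\bibitem{CGN} F. Camia, C. Garban and C. M. Newman, Planar Ising magnetization field II, Ann. Inst. Henri Poincar\'e Probab. Stat. \textbf{52}, 146 (2016).
\bibitem{Gri} G. Grimmett, \emph{The Random-Cluster Model} (Springer, 2006).
\bibitem{BD} V. Beffara and H. Duminil-Copin, Smirnov's fermionic observable away from criticality, Ann. Probab. \textbf{40}, 2667 (2012).
\bibitem{DHN} H. Duminil-Copin, C. Hongler and P. Nolin, Connection probabilities and RSW-type bounds for the two-dimensional FK Ising model, Commun. Pure Appl. Math. \textbf{64}, 1165 (2011).
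\bibitem{DAM} L. D'Alimonte and I. Manolescu, Near-critical Ornstein--Zernike theory for the planar random-cluster model, arXiv:2510.13648.
\bibitem{Yang} C. N. Yang, The spontaneous magnetization of a two-dimensional Ising model, Phys. Rev. \textbf{85}, 808 (1952).
\bibitem{New} C. M. Newman, Gaussian correlation inequalities for ferromagnets, Z. Wahrsch. Verw. Gebiete \textbf{33}, 75 (1975).
\bibitem{DDKL} D. Davis, D. Drusvyatskiy, S. Kakade and J. D. Lee, Stochastic subgradient method converges on tame functions, Found. Comput. Math. \textbf{20}, 119 (2020).
\end{thebibliography}

\end{document}
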